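\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=0.9in,right=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\title{Stably Noncritical Multipliers in Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
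Zhang and Zhang extended the notion of a noncritical multiplier from nonlinear programming (NLP) to nonlinear semidefinite programming (SDP). We ask when noncriticality survives all $C^2$-small perturbations of the problem. For an NLP with $p$ inequalities, this is compatible with a stationary point splitting into $2^p$ stationary points. We prove that for a semidefinite constraint of any order the bound is two. Thus, if three stationary points can bifurcate from a Karush--Kuhn--Tucker (KKT) pair, then critical multipliers accumulate at that pair. The reason is a rigidity theorem: stable noncriticality forces the second-order form of the problem to have at most one negative eigenvalue beyond those on the lineality space of the critical cone. We characterize stably noncritical multipliers by the problem data and divide them into three explicit types. These results need no constraint qualification, strict complementarity or local optimality. The rigidity theorem also applies whenever the error bound for the $x$-part holds with one constant at all nearby solutions of the canonically perturbed KKT system. Under constraint nondegeneracy, this uniform error bound is equivalent to stable noncriticality.
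\end{abstract}

\section{Introduction}
We study the semidefinite program
\begin{equation}\label{P}
\min\ f(x)\quad{\rm s.t.}\quad G(x)\in S^p_+,
\end{equation}
where $f:\R^n\to\R$ and $G:\R^n\to S^p$ are of class $C^2$. Put $L(x,y)=f(x)+\langle y,G(x)\rangle$. A KKT pair $(\bar x,\bar y)$ satisfies $\nabla_xL(\bar x,\bar y)=0$ and $\bar y\in N(G(\bar x);S^p_+)$. Following Zhang and Zhang \cite[Definition 3.2]{ZZ}, the multiplier $\bar y$ is \emph{critical} if the system
\begin{equation}\label{crit}
\nabla^2_{xx}L(\bar x,\bar y)\xi+G'(\bar x)^*\eta=0,\qquad
(G'(\bar x)\xi,\eta)\in T\big((G(\bar x),\bar y);\gph N(\cdot;S^p_+)\big)
\end{equation}
has a solution with $\xi\ne0$, and \emph{noncritical} otherwise. Here $N(\cdot;\cdot)$ and $T(\cdot;\cdot)$ are the normal and tangent cones.

For NLP the notion is due to Izmailov and Solodov, who showed that noncriticality is equivalent to a local error bound and that critical multipliers slow down Newton-type methods \cite{IS}. Zhang and Zhang \cite{ZZ} proved that an error bound for the $x$-part implies noncriticality in SDP. They also checked that for diagonal data their definition agrees with the NLP one. Liu and Pan \cite{LP}, Mordukhovich and Sarabi \cite{MS}, and recently Zheng and Ding \cite{ZD} gave additional conditions under which noncriticality yields an error bound. These results concern the noncriticality of the multipliers of one fixed problem.

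Regularity properties that persist under perturbation are best understood at minimizers. Sun \cite{Sun} characterized strong regularity at a local minimizer of \eqref{P}, and Chen, Chen, Sun and Zhang \cite{CCSZ} showed that the Aubin property is equivalent to it there. For linear SDP, Chan and Sun \cite{CS} proved the same for nonsingularity of the B-subdifferential of the KKT mapping. In all these cases the perturbed KKT pair is locally unique. Bao, Ding, Feng and Li \cite{BDFL} study weaker regularity along strata of fixed inertia. For general set-valued mappings, Gfrerer and Outrata \cite{GO} study strong metric subregularity at all points near a given one.

An algorithm works with perturbed problems, so it is natural to ask: \emph{when do all nearby problems have only noncritical multipliers near $(\bar x,\bar y)$, and what can their stationary points look like?} We call such a $\bar y$ stably noncritical. In NLP this property restricts very little. Consider
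\begin{equation}\label{NLP}
\min\ -\tfrac12\|x\|^2+\varepsilon\textstyle\sum_i x_i\quad{\rm s.t.}\quad x\in\R^p_+ .
\end{equation}
For $\varepsilon=0$ the zero multiplier at the origin is stably noncritical among NLPs, because a multiplier with a definite Lagrangian Hessian is noncritical in NLP. For $\varepsilon>0$ all $2^p$ points of $\{0,\varepsilon\}^p$ are stationary. This is the familiar behavior of complementarity problems with nonzero principal minors \cite{Murty}.

We show that SDP behaves differently. If $\bar y$ is stably noncritical for \eqref{P}, then \emph{the KKT pairs near $(\bar x,\bar y)$ of any nearby problem have at most two different $x$-parts}, whatever $n$ and $p$ are. The proof uses the fact that the faces of $S^p_+$ can be rotated. This leads to a statement about quadratic forms (Theorem \ref{rigid}) that fails for the orthant. To our knowledge neither the question nor these results have been considered before. The use of $C^2$ perturbations and of indices of restricted Hessians comes from the NLP theory of Kojima \cite{Kojima} and of Jongen, Jonker and Twilt \cite{JJT}.

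Section 2 reduces the problem to the case $G(\bar x)=0$ and collects elementary lemmas. Section 3 characterizes stable noncriticality, proves the rigidity theorem and derives the classification. Section 4 counts the nearby stationary points and treats the uniform error bound. Section 5 concludes.

\section{Preliminaries}
Matrices carry the trace inner product and its norm. For a subspace $V\subset\R^m$, let $P_V$ be the orthogonal projector onto $V$, and let
\[
S(V):=\{W\in S^m:\rge W\subset V\},\qquad W|_V:=P_VWP_V .
\]
We regard $W|_V$ as an operator on $V$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_{\dim V}$. Note that $W\perp S(V)$ if and only if $W|_V=0$. Convergence of subspaces means convergence of their projectors. Put
\[
\G:=\{(X,Y)\in S^m_+\times S^m_+:XY=0\}.
\]
The next formula is \cite[Corollary 3.1]{WZZ}, in the form given in \cite[Proposition 2.1]{ZD}, with the sign of the second component reversed.

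\begin{lemma}\label{tangent}
Let $(X,Y)\in\G$ and $J=\ker X\cap\ker Y$. Then $(W,\eta)\in T((X,Y);\G)$ if and only if
\[
X\eta+WY=0,\qquad W|_J\succeq0,\qquad \eta|_J\succeq0,\qquad (W|_J)(\eta|_J)=0 .
\]
\end{lemma}
If the blocks corresponding to $\rge X$, $J$, $\rge Y$ are labelled $1,2,3$, the first equation says
\begin{equation}\label{blocks}
\eta_{11}=0,\quad\eta_{12}=0,\quad W_{23}=0,\quad W_{33}=0,\quad \eta_{13}=-X_{11}^{-1}W_{13}Y_{33}.
\end{equation}

We use the standard Schur complement reduction (cf.\ \cite{BS,MS,ZD}). Fix a KKT pair $(\bar x,\bar y)$. Choose an orthonormal basis in which $G(\bar x)=\Diag(\Lambda,0)$, where $\Lambda\succ0$ and the zero block has order $m$. For $M$ near $G(\bar x)$ set
\[
\Xi(M):=M_{22}-M_{21}M_{11}^{-1}M_{12},\qquad g:=\Xi\circ G,\qquad \ell(x,Y):=f(x)-\langle Y,g(x)\rangle .
\]
The mapping $\Xi$ is a submersion, and $M\succeq0$ if and only if $\Xi(M)\succeq0$. Hence $y\in N(M;S^p_+)$ if and only if $y=-\Xi'(M)^*Y$ with $(\Xi(M),Y)\in\G$, and then $Y=-y_{22}$. So KKT pairs with $x$ near $\bar x$ correspond to solutions of
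\[
\nabla_x\ell(x,Y)=0,\qquad (g(x),Y)\in\G .
\]
The mapping $(M,Y)\mapsto(M,-\Xi'(M)^*Y)$ is a smooth embedding. The tangent vectors to $\gph N(\cdot;S^p_+)$ at $(M,y)$ are therefore the pairs
\[
\big(\Delta,\,-(\Xi''(M)\Delta)^*Y-\Xi'(M)^*\eta\big)\quad\text{with}\quad(\Xi'(M)\Delta,\eta)\in T((\Xi(M),Y);\G).
\]
Call a quadruple $(H',A',X,Y)$ \emph{critical} if
\begin{equation}\label{red}
H'\xi=A'^*\eta,\qquad (A'\xi,\eta)\in T((X,Y);\G)
\end{equation}
has a solution with $\xi\neq0$. Here $H'\in S^n$, $A':\R^n\to S^m$ is linear, and $(X,Y)\in\G$. Substituting the tangent vectors above in \eqref{crit}, we see that $y$ is critical at $x$ exactly when $(\nabla^2_{xx}\ell(x,Y),g'(x),g(x),Y)$ is critical. The same $\Xi$ serves for all problems near \eqref{P}. Adding $\Diag(0,Z)$ to $G$ adds $Z$ to $g$.

The following notation is fixed for the rest of the paper:
\[
\bar Y:=-\bar y_{22},\quad A:=g'(\bar x),\quad H:=\nabla^2_{xx}\ell(\bar x,\bar Y),\quad q(\xi,\zeta):=\langle\xi,H\zeta\rangle,\quad B:=\ker\bar Y,\quad b:=\dim B.
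\]
In the original data, $A\xi$ is the compression of $G'(\bar x)\xi$ to $\ker G(\bar x)$, and
\[
q(\xi):=q(\xi,\xi)=\langle\xi,\nabla^2_{xx}L(\bar x,\bar y)\xi\rangle-2\big\langle\bar y,(G'(\bar x)\xi)\,G(\bar x)^\dagger\,(G'(\bar x)\xi)\big\rangle
\]
is the usual second-order form, including the curvature term. Constraint nondegeneracy means that $A$ is onto. Put
\[
E:=\{\xi:A\xi\in S(B)\},\qquad N:=\ker A .
\]
The critical cone is $C(\bar x)=\{\xi\in E:A\xi\succeq0\}$. Its lineality space is $N$, and $E$ is the subspace used in the strong second-order sufficient condition of \cite{Sun}. For a subspace $V\subset B$ define
\[
F_0(V):=\{\xi:A\xi\in S(V)\},\qquad F_1(V):=\{\xi\in E:(A\xi)|_{V^\perp}=0\}.
\]
Then $N\subset F_0(V)\subset F_1(V)\subset E$, $F_0(\{0\})=N$ and $F_0(B)=E$. We shall use the observation
\begin{equation}\label{drop}
\xi\in F_0(V),\quad 0\ne v\in V,\quad v^T(A\xi)v=0\quad\Longrightarrow\quad\xi\in F_1(V\cap v^\perp).
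\end{equation}
We write $\ind(q|F)$ for the number of negative eigenvalues of $q$ on a subspace $F$, and
\[
\iota(V):=\ind(q|F_0(V)).
\]

\begin{lemma}\label{forms}
Let $q$ be any quadratic form on a finite dimensional space $F'$, and let $F\subset F'$ be a subspace.
\begin{description}
\item[(i)] The form $q$ is nonsingular on $F$ and on $F'$ with the same index if and only if no nonzero $\xi\in F'$ satisfies $q(\xi)\le0$ and $q(\xi,F)=\{0\}$. In this case $q$ is nonsingular with that index on every intermediate subspace.
\item[(ii)] Let $\rho$ be a positive semidefinite form on $F'$ with kernel $F$, and let $q$ be nonsingular on $F$. Then for all large $\tau$ the form $q+\tau\rho$ is nonsingular on $F'$ with index $\ind(q|F)$.
\item[(iii)] If $q$ is nonsingular of index one on $F'$, then $\{q\le0\}=\K\cup(-\K)$ for a pointed closed convex cone $\K$, called a nappe. If $\xi,\zeta\in\K$, $\xi\ne0$ and $q(\zeta)<0$, then $q(\xi,\zeta)<0$.
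\end{description}
\end{lemma}
\begin{proof}
Each condition in (i) makes $q$ nonsingular on $F$. Then $F'=F\oplus F''$, where $F''$ is the $q$-orthogonal complement of $F$, and each condition says that $q$ is positive definite on $F''$. In (ii) this splitting is orthogonal for both forms, and $\rho$ is positive definite on $F''$. For (iii), choose coordinates with $q(z,t)=\|z\|^2-t^2$ and take $\K=\{t\ge\|z\|\}$.
\end{proof}

\begin{lemma}\label{lift}
Suppose that $\rge A+S(V)=S^m$, $A_k\to A$ and $V_k\to V$. Then the subspaces $\{\zeta:A_k\zeta\in S(V_k)\}$ converge to $F_0(V)$.
\end{lemma}
\begin{proof}
The linear mappings $(\zeta,Z)\mapsto A_k\zeta-Z|_{V_k}$ converge to a surjective mapping, so their kernels converge to its kernel. Thus every $\zeta\in F_0(V)$ is a limit of vectors $\zeta_k$ with $A_k\zeta_k\in S(V_k)$. Conversely, every cluster point of such vectors lies in $F_0(V)$.
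\end{proof}

\section{Stably noncritical multipliers for semidefinite programming}
Fix a closed ball centered at $\bar x$. An \emph{$\varepsilon$-perturbation} of \eqref{P} is a problem of the same form whose data are within $\varepsilon$ of $(f,G)$ in the $C^2$ norm on this ball.

\begin{definition}
The multiplier $\bar y$ is \emph{stably noncritical} at $\bar x$ if there is $\varepsilon>0$ such that, for every $\varepsilon$-perturbation, every KKT pair in $\mathbb B_\varepsilon(\bar x,\bar y)$ has a noncritical multiplier.
\end{definition}

This is equivalent to the following condition:
\begin{equation}\label{jet}
\text{no quadruple $(H',A',X,Y)$ sufficiently near $(H,A,0,\bar Y)$ is critical.}
\end{equation}
Indeed, nearby KKT pairs of nearby problems give nearby quadruples. Conversely, a nearby quadruple is realized at $\bar x$ by adding $X+(A'-A)(x-\bar x)$ to $g$ and a small quadratic polynomial to $f$.

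We first express \eqref{jet} through the data at $(\bar x,\bar y)$. A form on the zero space counts as definite. The spanning condition in (b) also occurs, for a different purpose, in \cite[Theorem 3.1]{ZD}.

\begin{theorem}\label{char}
The multiplier $\bar y$ is stably noncritical if and only if the following conditions hold.
\begin{description}
\item[(a)] For every subspace $V\subset B$, the form $q$ is nonsingular on $F_0(V)$ and on $F_1(V)$, with the same index.
\item[(b)] If $\{0\}\ne V\subset B$ and $\iota(V)>0$, then $\rge A+S(V)=S^m$.
\item[(c)] $A$ is onto, or $q$ is definite on $N$.
\end{description}
\end{theorem}
\begin{proof}
\emph{Necessity.} Fix $V\subset B$. For $s,t>0$ consider the strictly complementary pair
\begin{equation}\label{test}
X_s=sP_V,\qquad Y_t=\bar Y+tP_{B\cap V^\perp}.
\end{equation}
By \eqref{blocks}, $(W,\eta)$ is tangent to $\G$ at this pair exactly when $W|_{V^\perp}=0$, $\eta|_V=0$ and $P_V\eta P_{V^\perp}=-s^{-1}P_VWY_t$. The block $\eta|_{V^\perp}$ is free. Eliminating it from \eqref{red} shows that $(H',A',X_s,Y_t)$ is critical if and only if the form
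\begin{equation}\label{form}
\xi\mapsto\langle\xi,H'\xi\rangle+\frac2s\,\big\|Y_t^{1/2}(A'\xi)P_V\big\|^2\quad\text{on}\quad\{\xi:(A'\xi)|_{V^\perp}=0\}
\end{equation}
is singular. On this subspace the kernel of the second term is $\{\xi:A'\xi\in S(V)\}$. For $A'=A$ and $t=0$, the kernel is $F_1(V)$ instead.

To prove (a), take $A'=A$ and $H'=H+\epsilon I$. By \eqref{jet}, the form \eqref{form} is nonsingular for all small $|\epsilon|$ and all small $s,t>0$. It therefore has a constant index $j$. Apart from finitely many $\epsilon$, the form $q_\epsilon=q+\epsilon\|\cdot\|^2$ is nonsingular on $F_0(V)$ and on $F_1(V)$. For such $\epsilon$, fix $t$ and let $s\downarrow0$. Lemma \ref{forms}(ii) gives $j=\ind(q_\epsilon|F_0(V))$. By the same lemma, for $t=0$ and a fixed small $s$ the form \eqref{form} is nonsingular with index $\ind(q_\epsilon|F_1(V))$. This persists for small $t>0$, so that index is also $j$. Since $\epsilon$ can be arbitrarily small and of either sign, $q$ itself is nonsingular with index $j$ on both subspaces.

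Suppose that (b) fails at $V$, and put $\mathcal M=\rge A+S(V)\neq S^m$. Both $V$ and $V^\perp$ are nonzero, so there is $W_0\ne0$ with $W_0|_V=0$ and $W_0|_{V^\perp}=0$. Choose a linear automorphism $\Phi$ of $S^m$, as near the identity as we like, that fixes $S(V)$ pointwise and satisfies $\Phi^{-1}W_0\notin\mathcal M$. If $W_0\notin\mathcal M$, the identity will do. Otherwise take $\Phi^{-1}W=W+\epsilon\langle W_0,W\rangle Z$ with $Z\notin\mathcal M$. Pick $\xi_0\in F_0(V)$ with $q(\xi_0)<0$ and set
\[
A_\tau\xi:=\Phi A\xi+\tau q(\xi_0,\xi)W_0 .
\]
Take $H'=H$, $A'=A_\tau$ and a fixed small $t>0$ in \eqref{form}. The domain of the form does not depend on $\tau$. By \eqref{jet}, its index is therefore the same for all small $\tau\ge0$ and $s>0$. Now $A_\tau\xi\in S(V)$ if and only if $\xi\in F_0(V)$ and $\tau q(\xi_0,\xi)=0$. On this subspace $q$ is nonsingular, with index $\iota(V)$ for $\tau=0$ and $\iota(V)-1$ for $\tau>0$. Letting $s\downarrow0$ and using Lemma \ref{forms}(ii), we get a contradiction.

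If (c) fails, choose $W_0\notin\rge A$ and $0\ne\xi_0\in N$ with $q(\xi_0)=0$. For $\tau\neq0$, the kernel of $A'=A+\tau q(\xi_0,\cdot)W_0$ is $\{\xi\in N:q(\xi_0,\xi)=0\}$. It contains $\xi_0$, so $q$ is singular on it. By \eqref{form} with $V=\{0\}$, this contradicts \eqref{jet}.

\emph{Sufficiency.} Suppose that critical quadruples $(H_k,A_k,X_k,Y_k)$ converge to $(H,A,0,\bar Y)$. Let $(\xi_k,\eta_k)$ solve \eqref{red} with $\|\xi_k\|=1$, and put
\[
W_k=A_k\xi_k,\qquad J_k=\ker X_k\cap\ker Y_k,\qquad V_k=\rge X_k+\rge(W_k|_{J_k})\subset\ker Y_k .
\]
Lemma \ref{tangent} and \eqref{blocks} give $\eta_k|_{V_k}=0$, $W_k|_{V_k^\perp}=0$ and
\[
\langle\xi_k,H_k\xi_k\rangle=\langle W_k,\eta_k\rangle=-2\|(X_k^\dagger)^{1/2}W_kY_k^{1/2}\|^2\le0 .
\]
Since $\rge(W_kY_k^{1/2})\subset\rge X_k$, it follows that $2\|W_kY_k^{1/2}\|^2\le\|X_k\|\,\|H_k\|\to0$. Pass to a subsequence with $\xi_k\to\xi$ and $V_k\to V\subset B$. Then $0\ne\xi\in F_1(V)$ and $q(\xi)\le0$, so $\iota(V)>0$ by (a).

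Suppose that $\rge A+S(V)=S^m$. By Lemma \ref{lift}, each $\zeta\in F_0(V)$ is a limit of vectors $\zeta_k$ with $A_k\zeta_k\in S(V_k)$. Thus $q(\xi,\zeta)=\lim\langle\eta_k,A_k\zeta_k\rangle=0$. This contradicts (a), by Lemma \ref{forms}(i). In the remaining case $A$ is not onto, and (b) gives $V=\{0\}$. Then $W_k=0$ for large $k$, so $\xi\in N$ and $q(\xi)=0$. This contradicts (c).
\end{proof}

For the orthant, the two subspaces corresponding to $F_0(V)$ and $F_1(V)$ coincide, so there are no indices to compare. For $S^p_+$ their equality is a severe restriction.

\begin{theorem}[rigidity]\label{rigid}
If condition {\rm(a)} holds, then
\begin{equation}\label{gap}
\ind(q|E)\le\ind(q|N)+1 .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: a minimal counterexample.} If $V'$ is a hyperplane of $V\subset B$, then by \eqref{drop} a subspace of codimension at most one in $F_0(V)$ lies in $F_1(V')$. Hence $\iota(V')\le\iota(V)\le\iota(V')+1$.

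Suppose that \eqref{gap} fails. Among all pairs $V_0\subset V_1\subset B$ with $\iota(V_1)\ge\iota(V_0)+2$, choose one for which $D=V_1\cap V_0^\perp$ has the least dimension $d$. Then $d\ge2$. By minimality, $\iota(V)=\iota(V_0)+1$ for every $V$ strictly between $V_0$ and $V_1$, and $\iota(V_1)=\iota(V_0)+2$.

\emph{Step 2: a form on $S(D)$.} Define $\pi:F_0(V_1)\to S(D)$ by $\pi\xi=(A\xi)|_D$. Its kernel lies between $F_0(V_0)$ and $F_1(V_0)$. By Lemma \ref{forms}(i), $q$ is nonsingular on $\ker\pi$ with index $\iota(V_0)$. The $q$-orthogonal complement of $\ker\pi$ in $F_0(V_1)$ is mapped by $\pi$ isomorphically onto $\mathcal R:=\rge\pi$. Transporting $q$ by this isomorphism gives a nonsingular form $\hat q$ of index two on $\mathcal R$.

Let $U$ be a nonzero proper subspace of $D$, and put $U'=D\cap U^\perp$. Write $S(U')^\perp$ for the orthogonal complement of $S(U')$ in $S(D)$. Then
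\[
F_0(V_0+U)\subset\pi^{-1}(S(U))\subset\pi^{-1}(S(U')^\perp)\subset F_1(V_0+U).
\]
So $q$ is nonsingular of index $\iota(V_0)+1$ on the two middle spaces. Splitting off $\ker\pi$, we find that $\hat q$ is nonsingular of index one on $\mathcal R\cap S(U)$ and on $\mathcal R\cap S(U')^\perp$.

Taking for $U$ a line gives $vv^T\in\mathcal R$ and $\hat q(vv^T)<0$ for all nonzero $v\in D$. Therefore $\mathcal R=S(D)$, and $\hat q(W)=\langle W,QW\rangle$ for an invertible self-adjoint operator $Q$ on $S(D)$. The $\hat q$-orthogonal complement of $S(U')^\perp$ is $Q^{-1}S(U')$, and $\hat q$ is nonsingular of index $2-1$ on it. As $U'$ ranges over all nonzero proper subspaces of $D$, we conclude:
\begin{equation}\label{both}
\begin{array}{c}
\text{both $\langle W,QW\rangle$ and $\langle W,Q^{-1}W\rangle$ are nonsingular of index one}\\
\text{on $S(U)$, for every nonzero proper subspace $U\subset D$.}
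\end{array}
\end{equation}

\emph{Step 3: the case $d\ge3$.} Any two nonzero vectors $v,w\in D$ lie in a plane $U\ne D$. The set $\{uu^T:0\ne u\in U\}$ is connected, and $\hat q$ is negative on it. It thus lies in one nappe of $\hat q$ on $S(U)$. Lemma \ref{forms}(iii) gives $\langle ww^T,Q(vv^T)\rangle<0$. Hence $Q(vv^T)$ is negative definite on $D$. By linearity, $Q$ maps every nonzero positive semidefinite matrix to a negative definite one. By \eqref{both}, the same holds for $Q^{-1}$. So $Z=-Q^{-1}(vv^T)$ is positive definite, and $QZ=-vv^T$ is negative definite on $D$. This is impossible for a matrix of rank one.

\emph{Step 4: the case $d=2$.} Now $-\hat q$ has index one on the three-dimensional space $S(D)$. Let $\mathcal C$ be a nappe of $\{\hat q\ge0\}$ with the origin removed. This set is convex. It contains no singular operator on $D$, because $\hat q(\pm vv^T)<0$.

Parametrize the unit circle of $D$ by $w(\theta)$. The form $\hat q$ is indefinite on the plane $S(\R w(\theta))^\perp$, so some $W\in\mathcal C$ satisfies $w(\theta)^TWw(\theta)=0$. Since $W$ is nonsingular, the number $w'(\theta)^TWw(\theta)$ is nonzero. By convexity its sign depends only on $\theta$, and not on the choice of $W$. The unit vectors of $\mathcal C$ form a compact set, so the set of $\theta$ with a given sign is closed. The sign is therefore constant.

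On the other hand, fix one such $W$. It is indefinite, so the periodic function $\theta\mapsto w(\theta)^TWw(\theta)$ crosses zero both upwards and downwards. Both signs occur, which is a contradiction.
\end{proof}

We can now list all stably noncritical multipliers. When $q$ is nonsingular on $N$, put
\[
E^\sharp:=\{\xi\in E:q(\xi,N)=\{0\}\},\qquad\text{so that}\quad E=N\oplus E^\sharp .
\]

\begin{theorem}[classification]\label{class}
The multiplier $\bar y$ is stably noncritical if and only if $q$ is nonsingular on $N$ and one of the following mutually exclusive cases occurs.
\begin{description}
\item[(I)] $q$ is positive definite on $E^\sharp$. In addition, $A$ is onto or $q$ is positive definite on $N$.
\item[(II)] $q$ is nonsingular of index one on $E^\sharp$. In addition, $A$ is onto or $q$ is positive definite on $N$. For some nappe $\K\subset E^\sharp$ and some $r\in\{1,\dots,b\}$,
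\begin{align}
\lambda_r((A\xi)|_B)>0&\quad\text{whenever }0\ne\xi\in\K,\label{F1}\\
\lambda_r(\eta|_B)<0&\quad\text{whenever }\xi\in\K,\ A^*\eta=H\xi,\ (\xi,\eta)\ne(0,0).\label{F2}
\end{align}
\item[(III)] $q$ is positive definite on $E^\sharp$ and negative definite on $N\ne\{0\}$. The mapping $A$ is not onto, and every nonzero $\eta\in\ker A^*$ is definite on $B$.
\end{description}
In case {\rm(II)} the integer $r$ is determined by
\begin{equation}\label{thr}
\iota(V)=\ind(q|N)\ \text{ if }\dim V<r,\qquad \iota(V)=\ind(q|N)+1\ \text{ if }\dim V\ge r .
\end{equation}
\end{theorem}
\begin{proof}
The equality $\rge A+S(V)=S^m$ is equivalent to
\begin{equation}\label{dual}
A^*\eta=0,\quad\eta|_V=0\quad\Longrightarrow\quad\eta=0 .
\end{equation}
It holds for all nonzero $V\subset B$ exactly when every nonzero $\eta\in\ker A^*$ is definite on $B$.

By Theorems \ref{char} and \ref{rigid}, we may assume that $q$ is nonsingular on $N$ and on $E^\sharp$, with index zero or one on $E^\sharp$. If this index is zero, then (a) holds by Lemma \ref{forms}(i), and $\iota(V)=\ind(q|N)$ for all $V$. Conditions (b) and (c) then say precisely that (I) or (III) holds. Assume from now on that the index is one, and let $\K$ be a nappe in $E^\sharp$.

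\emph{Conditions {\rm(a)--(c)} imply {\rm(II)}.} We first show that $\iota$ is locally constant. If $\iota(V)=0$, then $q$ is positive definite on $F_0(V)$, and by compactness also on $F_0(V')$ for $V'$ near $V$. If $\iota(V)>0$ and $V\ne\{0\}$, then $F_0$ is continuous at $V$ by (b) and Lemma \ref{lift}, and $q$ is nonsingular on $F_0(V)$. Grassmannians are connected, so $\iota(V)$ depends only on $\dim V$. By monotonicity, \eqref{thr} holds for some $r$.

Since $F_i(V)=N\oplus(F_i(V)\cap E^\sharp)$, we obtain $\K\cap F_1(V)=\{0\}$ when $\dim V<r$. When $\dim V=r$, the convex set $\K_V:=(\K\cap F_0(V))\setminus\{0\}$ contains a vector on which $q$ is negative. By \eqref{drop}, $A\xi$ is definite on $V$ for every $\xi\in\K_V$. By convexity its sign depends only on $V$. By compactness the set of $V$ with a given sign is closed. So the sign is the same for all $V$, and after replacing $\K$ by $-\K$ if necessary, it is positive.

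Let $D\subset B$ have dimension $b-r+1$, and put $V'=B\cap D^\perp$. Since $\K\cap F_1(V')=\{0\}$, the image of a compact convex base of $\K$ under $\xi\mapsto(A\xi)|_D$ misses the origin. Strict separation gives $Z\in S(D)$ with
\[
\langle Z,A\xi\rangle>0\quad\text{for all }0\neq\xi\in\K .
\]
For $0\ne v\in D$ and $\zeta\in\K_{V'+\R v}$, the matrix $(A\zeta)|_D$ is a positive multiple of $vv^T$. Hence $Z$ is positive definite on $D$. It follows that $(A\xi)|_D$ has a positive eigenvalue for every nonzero $\xi\in\K$. As $D$ was arbitrary, the Courant--Fischer formula gives \eqref{F1}.

Next let $\xi\in\K$ and $A^*\eta=H\xi$, and suppose that $\lambda_r(\eta|_B)\ge0$. Then $\eta|_V\succeq0$ for some $V\subset B$ of dimension $r$. Take $\zeta\in\K_V$ with $q(\zeta)<0$. We have $q(\xi,\zeta)=\langle\eta,A\zeta\rangle\ge0$, so $\xi=0$ by Lemma \ref{forms}(iii). Then $\langle\eta,A\zeta\rangle=0$, which forces $\eta|_V=0$. By (b) and \eqref{dual}, $\eta=0$. This proves \eqref{F2}.

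Finally, if $\ind(q|N)>0$, then by (b) every nonzero $\eta\in\ker A^*$ is definite on $B$. This is incompatible with \eqref{F2} applied to $(0,\pm\eta)$. So $A$ is onto.

\emph{Case {\rm(II)} implies {\rm(a)--(c)} and \eqref{thr}.} If $\dim V<r$, then $\K\cap F_1(V)=\{0\}$ by \eqref{F1} and the Courant--Fischer formula. Lemma \ref{forms}(i) applies to $N\subset F_1(V)$ and gives (a) and \eqref{thr} at $V$.

Let $\dim V\ge r$, and let $\xi\in E$ satisfy $q(\xi)\le0$ and $q(\xi,F_0(V))=\{0\}$. Then $\xi\in E^\sharp$, and we may assume $\xi\in\K$. Since $H\xi\perp A^{-1}(S(V))$, we have $H\xi=A^*\eta$ with $\eta|_V=0$. Thus $\lambda_r(\eta|_B)\ge0$, and \eqref{F2} gives $\xi=0$. Lemma \ref{forms}(i) now applies to $F_0(V)\subset E$ and gives (a) and \eqref{thr} at $V$.

Condition (c) is part of (II), and (b) is trivial if $A$ is onto. Otherwise $\ind(q|N)=0$, so $\iota(V)>0$ means $\dim V\ge r$. Then \eqref{dual} follows from \eqref{F2} with $\xi=0$.
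\end{proof}

The second-order sufficient condition at $\bar y$ implies noncriticality \cite[Theorem 3.4]{ZZ}. The stable version of this statement has a converse.

\begin{corollary}
Suppose that $q\ge0$ on $C(\bar x)$. Then $\bar y$ is stably noncritical if and only if $q$ is positive definite on $E$.
\end{corollary}
\begin{proof}
Positive definiteness on $E$ gives (I). Conversely, $q$ is nonsingular and nonnegative on $N$, so it is positive definite there. In case (II), \eqref{thr} and \eqref{F1} would give $\zeta\in F_0(V)$, $\dim V=r$, with $q(\zeta)<0$ and $A\zeta\succeq0$. Only (I) remains.
\end{proof}

In the next two examples $(\bar x,\bar y)=(0,0)$.

\begin{example}
Every threshold $r$ occurs. For $c>0$ consider
\[
\min\ \tfrac12\big(\|X\|^2-c(\tr X)^2\big)\quad{\rm s.t.}\quad X\in S^p_+ .
\]
Here $A$ is the identity. The space $F_1(V)$ is the $q$-orthogonal sum of $S(V)$ and the off-diagonal blocks, and $q$ is positive definite on the latter. On $S(V)$, one eigenvalue of $q$ is $1-c\dim V$ and the others equal $1$. So the zero multiplier is stably noncritical exactly when $1/c\notin\{1,\dots,p\}$. It is then of type (I) if $c<1/p$, and of type (II) with $r=\lceil1/c\rceil$ otherwise.

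Degenerate constraints occur as well. Take $n=1$ and $f(x)=-x^2/2$. The constraint $xI_p\succeq0$ gives type (II) with $r=p$. The scalar constraint $x^2\ge0$ gives type (III).
\end{example}

\begin{example}
Write \eqref{NLP}, with $\varepsilon=0$ and $p\geq2$, as an SDP with $G(x)=\Diag(x)$. The zero multiplier is noncritical, in agreement with \cite[Example 3.1]{ZZ}. However $\ind(q|E)=p$ and $N=\{0\}$, so it is not stably noncritical. For $p=2$, take $V=\R(1,1)^T$ in \eqref{test}. The domain of \eqref{form} is spanned by $\xi=(1,-1)^T$, where the form has the value $-2+2t/s$. So $t=s$ gives critical multipliers of arbitrarily small canonical perturbations. The agreement between the NLP and SDP notions therefore does not extend to their stable versions.
\end{example}

\section{Nearby stationary points and a uniform error bound}
Both theorems of this section come from comparing two complementary pairs.

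\begin{lemma}\label{secant}
Let $\bar y$ be stably noncritical. Suppose that $\G\ni(X_k^i,Y_k^i)\to(0,\bar Y)$ for $i=1,2$, and that there are $t_k>0$, $\xi_k\to\xi\ne0$ and $A_k\to A$ with
\begin{equation}\label{sec}
X_k^2-X_k^1=t_kA_k\xi_k,\qquad A_k^*\eta_k\to H\xi,\quad\text{where }\eta_k:=(Y_k^2-Y_k^1)/t_k .
\end{equation}
Then $\bar y$ is not of type {\rm(I)}. For type {\rm(II)}, after interchanging the superscripts if necessary,
\begin{equation}\label{ranks}
\rank X_k^1\le\dim\ker Y_k^1<r\le\rank X_k^2\quad\text{for all large }k .
\end{equation}
For type {\rm(III)}, exactly one of $X_k^1,X_k^2$ is zero for all large $k$.
\end{lemma}
\begin{proof}
The sequence $\eta_k$ need not be bounded. Nevertheless, \eqref{sec} and complementarity give
\begin{equation}\label{neg}
q(\xi)=\lim\langle\eta_k,A_k\xi_k\rangle=-\lim t_k^{-2}\big(\langle X_k^1,Y_k^2\rangle+\langle X_k^2,Y_k^1\rangle\big)\le0 .
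\end{equation}
Both inner products on the right are nonnegative, so both are $O(t_k^2)$. Hence
\[
\|(X_k^2-X_k^1)(Y_k^1)^{1/2}\|^2=\|X_k^2(Y_k^1)^{1/2}\|^2\le\|X_k^2\|\,\langle X_k^2,Y_k^1\rangle=o(t_k^2).
\]
Thus $(A\xi)\bar Y=0$, that is, $\xi\in E$. If $\eta_k$ has a bounded subsequence, then $H\xi\in\rge A^*$, and so $\xi\in E^\sharp$.

\emph{Types {\rm(I)} and {\rm(II)}.} Let $\xi^\sharp$ be the component of $\xi$ in $E^\sharp$. If $A$ is onto, then $\eta_k$ is bounded and $\xi^\sharp=\xi$. Otherwise $q$ is positive definite on $N$. In both cases \eqref{neg} yields $\xi^\sharp\ne0$ and $q(\xi^\sharp)\le0$. This excludes (I).

In case (II), interchanging the superscripts replaces $\xi$ by $-\xi$, so we may assume $\xi^\sharp\in\K$. By \eqref{F1}, $A\xi=A\xi^\sharp$ has at least $r$ positive eigenvalues. The same then holds for $X_k^2-X_k^1$ when $k$ is large. Therefore $\rank X_k^2\ge r$.

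Suppose that $\dim\ker Y_k^1\ge r$ along a subsequence. Choose $r$-dimensional subspaces $V_k\subset\ker Y_k^1$. We may assume $V_k\to V\subset B$. By \eqref{thr} there is $\zeta\in\K\cap F_0(V)$ with $q(\zeta)<0$, and $A\zeta$ is positive definite on $V$ by \eqref{F1}. Condition (b) and Lemma \ref{lift} give $\zeta_k\to\zeta$ with $A_k\zeta_k\in S(V_k)$. For large $k$ we have $A_k\zeta_k\succeq0$. Since $\langle Y_k^1,A_k\zeta_k\rangle=0$,
\[
q(\xi^\sharp,\zeta)=q(\xi,\zeta)=\lim\langle\eta_k,A_k\zeta_k\rangle=\lim t_k^{-1}\langle Y_k^2,A_k\zeta_k\rangle\ge0 .
\]
This contradicts Lemma \ref{forms}(iii), and \eqref{ranks} follows.

\emph{Type {\rm(III)}.} If $X_k^1=X_k^2=0$ along a subsequence, then $\xi\in N$ and $q(\xi)=0$, which is impossible. Suppose that both matrices are nonzero along a subsequence. Choose unit vectors $v_k^i\in\ker Y_k^i$. We may assume $v_k^i\to v^i\in B$, and we have
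\[
(v_k^1)^T\eta_kv_k^1\ge0\ge(v_k^2)^T\eta_kv_k^2 .
\]
If $\|\eta_k\|\to\infty$, a cluster point of $\eta_k/\|\eta_k\|$ is a nonzero element of $\ker A^*$ that is not definite on $B$. This is excluded by (III). So $\eta_k$ has a bounded subsequence, and $\xi\in E^\sharp$. Then $q(\xi)>0$, contrary to \eqref{neg}.
\end{proof}

\begin{theorem}[at most two stationary points]\label{two}
Let $\bar y$ be stably noncritical. There is $\varepsilon>0$ such that, for every $\varepsilon$-perturbation of \eqref{P}, the set
\begin{equation}\label{set}
\{x:\ (x,y)\in\mathbb B_\varepsilon(\bar x,\bar y)\text{ is a KKT pair for some }y\}
\end{equation}
has at most two elements. For type {\rm(I)} it has at most one. For type {\rm(II)} it has exactly two for some arbitrarily small perturbations.
\end{theorem}
\begin{proof}
Let $(f_k,G_k)\to(f,G)$ in $C^2$, with reduced constraints $g_k$ and reduced Lagrangians $\ell_k$. Suppose that the $k$th problem has KKT pairs $(x_k^i,Y_k^i)\to(\bar x,\bar Y)$, $i=1,2$, with $t_k:=\|x_k^2-x_k^1\|>0$. Put
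\[
X_k^i=g_k(x_k^i),\qquad\xi_k=\frac{x_k^2-x_k^1}{t_k},\qquad A_k=\int_0^1g_k'(x_k^1+\theta t_k\xi_k)\,d\theta,
\]
and pass to a subsequence with $\xi_k\to\xi$. Subtracting the two stationarity equations gives
\begin{equation}\label{sub}
g_k'(x_k^1)^*(Y_k^2-Y_k^1)=\nabla_x\ell_k(x_k^2,Y_k^2)-\nabla_x\ell_k(x_k^1,Y_k^2)=t_kH\xi+o(t_k).
\end{equation}
Since $A_k-g_k'(x_k^1)=O(t_k)$ and $Y_k^2-Y_k^1\to0$, we may replace $g_k'(x_k^1)$ by $A_k$ in \eqref{sub}. So \eqref{sec} holds. For type (I) this contradicts Lemma \ref{secant}.

Now suppose that each problem in such a sequence has three distinct stationary points, with KKT pairs converging to $(\bar x,\bar Y)$. For type (II), sort the points according to whether $\rank g_k(x)<r$. For type (III), sort them according to whether $g_k(x)=0$. Two of the three fall in the same class, and this pair contradicts Lemma \ref{secant}. The upper bounds follow.

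It remains to produce two points in case (II). Fix $V\subset B$ of dimension $r$. As $q$ is nonsingular on $F_0(V)$, there is $\xi\in F_0(V)$ with
\[
q(\xi,\zeta)=-\tr(A\zeta)\quad\text{for all }\zeta\in F_0(V).
\]
Then $\xi\in E^\sharp$, and $H\xi=A^*\eta$ for some $\eta$ with $\eta|_V=-P_V$. By \eqref{F1}, $q(\xi,\zeta)<0$ for all nonzero $\zeta\in\K\cap F_0(V)$. The form $q$ has index one on $F_0(V)\cap E^\sharp$. If $q(\xi)\geq0$, some such $\zeta$ would be $q$-orthogonal to $\xi$. Hence $q(\xi)<0$, and the choice $\zeta=-\xi$ rules out $\xi\in-\K$. So $\xi\in\K$, and $A\xi\succeq0$ by \eqref{F1}. For small $t>0$ set
\[
x^1=\bar x,\quad x^2=\bar x+t\xi,\quad X^1=0,\quad X^2=tA\xi,\quad Y^2=\bar Y+\sqrt t\,P_{V^\perp},\quad Y^1=Y^2-t\eta .
\]
A Schur complement shows that $Y^1\succ0$, so both pairs $(X^i,Y^i)$ lie in $\G$. Adding to $g$ a linear function of $x-\bar x$ with norm $O(t)$, we arrange $g(x^i)=X^i$. The two residuals $\nabla_x\ell(x^i,Y^i)$ then tend to zero with $t$, and they differ by $t(H\xi-A^*\eta)+o(t)=o(t)$. Both are cancelled by adding to $f$ a quadratic polynomial whose coefficients tend to zero.
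\end{proof}

We now restrict the perturbations to canonical ones. For $u=(u_1,u_2)\in\R^n\times S^p$ let
\[
S_{\rm KKT}(u):=\{(x,y):\nabla_xL(x,y)=u_1,\ y\in N(G(x)+u_2;S^p_+)\}.
\]
The error bound for the $x$-part in \cite[Theorem 3.2]{ZZ} is the estimate $\|x-\bar x\|=O(\|u\|)$ on $\gph S_{\rm KKT}$ near $(0,\bar x,\bar y)$. We require it at all nearby points with a common constant. This is a version, for the $x$-part only, of strong metric subregularity around a point \cite{GO}.

\begin{definition}
The \emph{uniform error bound} holds at $(\bar x,\bar y)$ if there is $\kappa>0$ with the following property. Every $(u,x,y)\in\gph S_{\rm KKT}$ sufficiently near $(0,\bar x,\bar y)$ has a neighborhood in which all $(u',x',y')\in\gph S_{\rm KKT}$ satisfy
\[
\|x'-x\|\le\kappa\|u'-u\|.
\]
\end{definition}

\begin{theorem}\label{ueb}
\begin{description}
\item[]
\item[(i)] The uniform error bound implies condition {\rm(a)}, and hence \eqref{gap}.
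\item[(ii)] Under constraint nondegeneracy, the uniform error bound, condition {\rm(a)} and stable noncriticality are equivalent. When they hold, $\gph S_{\rm KKT}$ is, near $(0,\bar x,\bar y)$, the union of at most two closed sets, on each of which $x$ is a Lipschitz function of $u$.
\end{description}
\end{theorem}
\begin{proof}
(i) We follow the argument of \cite[Theorem 3.2]{ZZ} and keep track of the constant. Take $(X,Y)=(X_s,Y_t)$ from \eqref{test} with $s,t$ small. In reduced variables, $(\bar x,Y)$ is a KKT pair for $u=(\nabla_x\ell(\bar x,Y),\Diag(0,X))$. Put $H_t=\nabla^2_{xx}\ell(\bar x,Y_t)$.

Let $(A\xi,\eta)\in T((X,Y);\G)$. Along a sequence $\tau\downarrow0$ there are points $(X^\tau,Y^\tau)=(X,Y)+\tau(A\xi,\eta)+o(\tau)$ in $\G$. With $x^\tau=\bar x+\tau\xi$, the pair $(x^\tau,Y^\tau)$ is a KKT pair for
\[
u^\tau=\big(\nabla_x\ell(x^\tau,Y^\tau),\,\Diag(0,X^\tau-g(x^\tau))\big)=u+\tau(H_t\xi-A^*\eta,\,0)+o(\tau).
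\]
Therefore $\|\xi\|\le\kappa\|H_t\xi-A^*\eta\|$. Since $H_t\to H$ as $t\downarrow0$, the quadruple $(H',A,X_s,Y_t)$ is noncritical whenever $\|H'-H\|\le1/(2\kappa)$ and $s,t$ are small. The proof of (a) in Theorem \ref{char} used only these quadruples.

(ii) When $A$ is onto, (b) and (c) are automatic, so (a) is equivalent to stable noncriticality. Assume the latter. Type (III) does not occur. For $(u,x,y)\in\gph S_{\rm KKT}$ near $(0,\bar x,\bar y)$ put $X=\Xi(G(x)+u_2)$ and $Y=-y_{22}$. For type (I), take the whole graph as one set. For type (II), take the two sets defined by
\[
\rank X\le r-1\qquad\text{and}\qquad\rank Y\le m-r .
\]
They are closed, and they cover the graph because $\rank X+\rank Y\le m$.

Suppose that $x$ is not a Lipschitz function of $u$ on one of these sets, in any neighborhood of $(0,\bar x,\bar y)$. Then this set contains points $(u_k^i,x_k^i,y_k^i)\to(0,\bar x,\bar y)$, $i=1,2$, with $t_k=\|x_k^2-x_k^1\|>0$ and $u_k^2-u_k^1=o(t_k)$. We may assume $\xi_k=(x_k^2-x_k^1)/t_k\to\xi$. The two reduced problems differ by $o(t_k)$ in the $C^1$ norm. So, with $g_k$ the reduced constraint of the first, the computation \eqref{sub} again gives
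\[
g_k'(x_k^1)^*(Y_k^2-Y_k^1)=t_kH\xi+o(t_k).
\]
As $A^*$ is injective, $Y_k^2-Y_k^1=O(t_k)$. Also $X_k^2-X_k^1=t_kA\xi_k+o(t_k)$, which equals $t_kA_k\xi_k$ for suitable $A_k\to A$. Thus \eqref{sec} holds for two points of the same set, contrary to Lemma \ref{secant}.

Finally, the sets are closed and finite in number. Each point of the graph therefore shares one of them with every sufficiently close point of the graph. This gives the uniform error bound.
\end{proof}

\begin{example}
Nondegeneracy cannot be dropped from (ii). Bonnans and Shapiro \cite[Example 4.54]{BS} consider the minimization of $x_1+x_1^2+x_2^2$ subject to $\Diag(x)\succeq0$. An off-diagonal perturbation of size $\varepsilon$ moves the solution by an amount of order $\varepsilon^{2/3}$, so the error bound fails. Yet $q=2\|\cdot\|^2$, so the multiplier is stably noncritical of type (I). (It is described as critical in \cite[Example 3.2]{ZZ}, but \cite[Theorem 3.4]{ZZ} already shows that it is noncritical.) In particular, Theorem \ref{two} covers problems that have no Lipschitz error bound.
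\end{example}

\section{Conclusion}
We have characterized the multipliers of a nonlinear SDP that remain noncritical under all $C^2$-small perturbations, without assuming a constraint qualification or local optimality. Their second-order form has at most one negative eigenvalue beyond those on the lineality space of the critical cone. At most two stationary points can bifurcate from them, whereas $p$ scalar inequalities allow $2^p$.

The results concern a single semidefinite constraint whose entries may all be perturbed. We have not treated several constraints perturbed separately. Products of type (II) problems suggest $2^k$ as the corresponding bound for $k$ blocks of arbitrary orders, and we leave this question open.

\end{document}
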